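# What Are Bids Worth? Posted Prices for Online Procurement with General Utilities

Claude

*Autonomous unpublished manuscript*

We study online procurement markets in which a buyer with a hard budget meets agents in random order, and costs are drawn independently from an unknown distribution. We compare posted prices, instance by instance, with the best online bidding mechanism, which we allow to know the distribution.

Our main theorem holds for every nondecreasing utility function. In a large market, posted prices obtain nearly the value that any bidding mechanism retains after a small random fraction of its hires is deleted. Consequently, posted prices asymptotically match bidding for all submodular and XOS utilities. For subadditive utilities they guarantee exactly one half, and for general utilities no positive fraction. In markets of any size they obtain a constant fraction for all subadditive utilities. The large-market results extend to agents whose distributions differ but are stochastically ordered.

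## 1. INTRODUCTION

A buyer who hires from a stream of agents must learn what they charge while she is already spending. If she solicits bids, she can observe costs without hiring anyone. If she posts prices, she learns that an agent is cheap only by hiring her. Information is then paid for out of the same budget as value.

Badanidiyuru, Kleinberg and Singer [2012] formalized this problem in the budget feasibility framework of [Singer 2010], and asked whether posted prices can match bidding. Their main theorem gives a constant-competitive posted price mechanism for symmetric submodular utilities and costs drawn i.i.d. from an unknown distribution. Charalampopoulos et al. [2025] obtained a constant ratio for all nondecreasing submodular utilities, even with adversarial costs in random order. Charalampopoulos et al. [2026] improved the ratio to 1046 and treated non-monotone submodular utilities.

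Sharper guarantees are known in two special situations. For $f(S)=|S|$ there are regret bounds [Singla and Krause 2013; Badanidiyuru et al. 2013]. For *known* distributions and large markets, posted prices match the optimal offline mechanism for additive utilities and obtain $1-1/e$ of it for submodular ones [Balkanski and Hartline 2016].

These results use an offline benchmark or a relaxation, and they stop at submodular utilities. For XOS utilities even bidding loses a factor $\Omega(\log n/(\log\log n)^2)$ against the offline optimum [Charalampopoulos et al. 2026]. Such bounds leave open how the two formats compare with each other. We therefore make the comparison directly:

*What fraction of the value of the best bidding mechanism can posted prices guarantee?*

### 1.1. The Value of Bids in Online Procurement

Let BID be the value of the best truthful online mechanism that knows the cost distribution. Let ON be the value of the best online algorithm that knows the distribution, sees each arriving cost, and pays only that cost. Call a market *large* if the benchmark is large compared with the marginal value of a single agent.

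THEOREM. [INFORMAL:] *In large markets with i.i.d. costs from an unknown distribution, the fractions of BID and ON that posted prices can guarantee are exactly the following.*

| Utility class | Fraction of BID | Fraction of ON |
|---|---|---|
| Submodular or XOS | $1$ | $1-1/e$ |
| Subadditive | $1/2$ | $1/2$ |
| Nondecreasing | $0$ | $0$ |

One mechanism attains all the positive entries, and the market size it needs depends neither on the number of agents nor on the range of costs. The limits $1/2$ and $0$ hold even against a bidding mechanism that does not know the distribution, so they are caused by posting itself. The limit $1-1/e$ is due to [Anari et al. 2014].

THEOREM. [INFORMAL:] *In markets of any size with i.i.d. costs bounded by the budget, posted prices obtain a constant fraction of ON for every subadditive utility.*

This contains the main theorem of [Badanidiyuru et al. 2012], because for submodular utilities their bidding mechanism shows that ON is a constant fraction of the offline optimum.

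The large-market results do not need identical distributions. Following the ordered-bidder model of [Leonardi and Roughgarden 2012], suppose that the buyer can only arrange the agents in $w$ chains, each running from stochastically cheap to stochastically expensive.

THEOREM. [INFORMAL:] *The same fractions are attained for ordered agents once the market size exceeds $w\cdot\mathrm{polylog}(n)$. A linear dependence on $w$ is necessary.*

When the distributions are known, the threshold of a truthful online mechanism can simply be posted. The difficulty lies in learning. A budget that buys $K$ agents can pay for only $o(K)$ exploratory hires. This is too few to estimate the joint law of $K$ responses, and a general utility offers no marginal-value rule that tolerates the error.

We instead plan optimally against *underestimates* of the acceptance probabilities. We then show that inside the underestimated market one can run any bidding mechanism on imaginary costs with exactly the true distribution, and actually hire almost all of an independent sample of its winners. Planning against a dominated distribution is an idea from the sample complexity of auctions and stopping problems [Guo et al. 2019; Guo et al. 2021], where samples are free and fully observed. The online optimum has served as a benchmark in matching [Papadimitriou et al. 2021].

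Our results concern information. Neither the mechanism nor the benchmarks are restricted to polynomial time.

### 1.2. Organization of the Paper

Section 2 sets up the model. Section 3 presents the mechanism and compares it with bidding. Section 4 compares it with algorithms that pay only costs and treats small markets. Section 5 proves the separations, and Section 6 lists open questions.

## 2. DEFINITIONS

### 2.1. Model

There is a set $\mathcal N$ of $n$ agents, a budget $B>0$, and a public nondecreasing utility $f:2^{\mathcal N}\to\mathbb R_+$ with $f(\emptyset)=0$. Let $\Delta=\max_{S,i}(f(S\cup\{i\})-f(S))$. For all $S,T$,
$$f(S)\ge f(T)-\Delta\,|T\setminus S|. \tag{1}$$

The private costs $c_i\ge0$ are independent, with unknown distribution functions $F_i(p)=\Pr[c_i\le p]$. Agents arrive in a uniformly random order that is independent of the costs, and an agent's identity is seen on arrival. We consider two models.

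1. **The i.i.d. model:** all $F_i$ equal one distribution $F$.
2. **The ordered model of width $w$:** the agents are publicly partitioned into $w$ sequences, called chains. If $i$ precedes $i'$ in a chain, then $F_i\ge F_{i'}$ pointwise.

The second model includes $w$ populations with unrelated distributions. With $w=1$ it also includes adversarial costs whose ranking is public.

A utility is *subadditive* if $f(S\cup T)\le f(S)+f(T)$, in which case $\Delta=\max_i f(\{i\})$. It is *MPH-$k$* [Feige et al. 2015] if it is a maximum of functions $S\mapsto\sum_{E\subseteq S,\,1\le|E|\le k}a_E$ with $a_E\ge0$. The case $k=1$ is the class *XOS*. It contains the nondecreasing submodular functions and is contained in the subadditive ones.

Let $T(\beta)$ be the random set that keeps each member of $T$ independently with probability $\beta$. We use two standard facts (cf. [Feige 2009]):
$$\mathbb E f(T(\beta))\ge\begin{cases}\beta^k f(T)&\text{if $f$ is MPH-$k$,}\\ f(T)/2&\text{if $f$ is subadditive and }\beta\ge1/2.\end{cases}\tag{2}$$
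The first follows by considering the function that attains the maximum at $T$. The second follows by splitting $T$ into two random halves.

### 2.2. Mechanisms

A *posted price mechanism* makes each arriving agent at most one offer $p$, not exceeding the remaining budget. She is hired and paid $p$ exactly when $c_i\le p$. Such a mechanism is universally truthful, individually rational and budget feasible.

A *bidding mechanism* receives a bid on arrival and decides at once whether to hire and what to pay. It must be universally truthful and individually rational, pay nothing to rejected agents, and never spend more than $B$. We need only the following consequence.

> **Threshold property.** Given the coins, the history and the arriving agent, there is a number $\pi$ such that she is hired only if $c_i\le\pi$, and is paid $\pi$ if hired.

Indeed, two winning bids with different payments would violate truthfulness, and individual rationality gives $c_i\le\pi$.

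An *online algorithm* sees $c_i$ on arrival and irrevocably selects a set of total cost at most $B$. We write BID and ON for the suprema of the expected utility over bidding mechanisms and over online algorithms. Both may be tailored to the true distributions. Clearly $\mathrm{BID}\le\mathrm{ON}$, and for deterministic costs both equal the offline optimum.

We use two probabilistic inequalities. Since $(z-a)^+\le z^2/(4a)$ for $a>0$,
$$\mathbb E(Z-\mathbb EZ-a)^+\le \mathrm{Var}(Z)/(4a).\tag{3}$$
For a sum $Z$ of independent indicators with mean $\mu$, the Chernoff bounds are
$$\Pr[Z\ge\mu+t]\le e^{-t^2/(2(\mu+t))},\qquad \Pr[Z\le\mu-t]\le e^{-t^2/(2\mu)}.\tag{4}$$

## 3. A POSTED PRICE MECHANISM FOR GENERAL UTILITIES

THEOREM 3.1. *For every $\varepsilon\in(0,1)$ and every nondecreasing $f$ there is a posted price mechanism, independent of the distributions, with the following property. For all distributions and every bidding mechanism with output $T$, its output $S$ satisfies*
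$$\mathbb Ef(S)\ \ge\ \mathbb Ef\big(T(1-\varepsilon)\big)-\varepsilon\,\mathbb Ef(T)-C\Delta .$$
*Here $C=O(\varepsilon^{-6})$ in the i.i.d. model, and $C=w\cdot\mathrm{poly}(1/\varepsilon,\log n)$ in the ordered model.*

Throughout, $\eta=\varepsilon/10$ and $\beta=1-6\eta$. The mechanism uses the prices
$$p_j=\delta B(1-\eta)^j,\qquad j=0,1,\dots,$$
where $\delta\le\eta^3$ is specified below for each model.

> **A Posted Price Mechanism for General Utilities**
>
> 1. **Learn.** Spend at most $\eta B$ on a prefix of the arrivals. Output an index $J$ and estimates $q_{ij}\in[0,1]$ of $F_i(p_j)$ for $0\le j\le J$. Let $R$ be the set of remaining agents.
> 2. **Plan.** Set $W(\emptyset,X,b)=f(X)$, and for $A\neq\emptyset$ set
> $$W(A,X,b)=\frac1{|A|}\sum_{i\in A}\Big[W(A-i,X,b)+\max\Big\{0,\max_{j\le J:\ p_j\le b}q_{ij}\,g_{ij}\Big\}\Big],$$
> where $g_{ij}=W(A-i,X+i,b-p_j)-W(A-i,X,b)$.
> 3. **Post.** Start in state $(A,X,b)=(R,\emptyset,(1-\eta)B)$. When $i$ arrives, offer an affordable $p_j$ maximizing $q_{ij}g_{ij}$ if this maximum is positive, and otherwise make no offer. Update the state.

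In a state, $A$ is the set of agents yet to arrive, $X$ is the set hired after learning, and $b$ is the budget left. Step 2 solves the *model market*, in which the agents of $R$ arrive in random order and $i$ accepts $p_j$ with probability $q_{ij}$. By backward induction, $W_0=W(R,\emptyset,(1-\eta)B)$ is the largest expected utility of any randomized policy in that market.

We next specify what Step 1 must achieve. Call its output *accurate* with parameter $D$ if:

- **(a)** $q_{ij}\le F_i(p_j)$ for all $i\in\mathcal N$ and $j\le J$;
- **(b)** $\sum_i d_i\le D$, where $d_i=\max_{j\le J}\big((1-4\eta)F_i(p_j)-q_{ij}\big)^+$;
- **(c)** $p_J\sum_iF_i(p_J)\le\eta B/2$.

Condition (c) says that it is cheap to hire everyone who would accept $p_J$, so lower prices need not be learned.

Call a learning procedure *sound* if it spends at most $\eta B$ and has three further properties:

- Its output is accurate with probability at least $1-\eta$.
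- Given all it has observed, the agents of $R$ still have a uniform order and independent costs with distributions $F_i$.
- $R$ can be coupled with a set $R'$ distributed as $\mathcal N(1-3\eta)$ so that $\mathbb E|R'\setminus R|\le1$.

The second property is immediate for both procedures below, since the length of the prefix is chosen independently of the order and the costs.

### 3.1. Learning in the i.i.d. Model

Let $k_j=\lceil8\eta^{-2}\ln((j+2)/\eta)\rceil$ and $m=\lfloor\eta n\rfloor$. Choose $\delta$ so that
$$\sum_{j\ge0}k_jp_j=\eta^2B/4.\tag{5}$$
Then $\delta\le\eta^3$ and $1/\delta=O(\eta^{-5}\log(1/\eta))$. The prefix consists of the first $2m$ agents.

> **Learning an Unknown Common Distribution**
>
> TEST$(p,k)$: offer $p$ to successive agents until $k$ accept. If this takes $t$ offers, return $(1-\eta)k/t$.
>
> 1. On the first $m$ agents, compute $q_j=$ TEST$(p_j,k_j)$ for $j=0,1,\dots$ in turn. Let $J$ be the first index whose test is not completed.
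> 2. On the next $m$ agents, compute $q_J=$ TEST$(p_J,k_0)$. If this test is not completed, set $q_J=0$.
> 3. Output $q_{ij}=q_j$.

Step 1 lowers the price until acceptances become scarce. Step 2 estimates the last price with a number of acceptances that does not depend on $J$. This keeps $n$ out of the final bound.

LEMMA 3.2. *This procedure is sound with $D=2k_0/\eta$.*

PROOF. By (5) it spends at most $\eta^2B/2$.

Let each test read from its own infinite sequence of independent responses. Consider a test with target $k$ and acceptance probability $\phi>0$, and let $t$ be the position of its $k$th acceptance. Applying (4) to the first $\lfloor(1\pm\eta)k/\phi\rfloor$ responses shows that
$$(1-\eta)k/\phi\le t\le(1+\eta)k/\phi\tag{6}$$
fails with probability at most $2e^{-\eta^2k/4}$. The sum over all tests is at most $\sum_{j\ge0}2\eta^2/(j+2)^2+\eta^2/2\le\eta$. Assume that no failure occurs.

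A completed test then returns a value in $[(1-2\eta)\phi,\phi]$. This proves (a), and completed tests contribute nothing to (b). If $F(p_J)=0$, then (b) and (c) follow, so suppose $F(p_J)>0$.

If the test in Step 2 is incomplete, then $\eta n<t\le2k_0/F(p_J)$. Thus $nF(p_J)\le D$, which proves (b).

The tests of Step 1 satisfy $t_0+\dots+t_J\ge m+1>\eta n$, and (6) gives $t_j\le2k_j/F(p_J)$ for $j\le J$. Therefore
$$p_J\,nF(p_J)\le\frac2\eta\sum_{j\le J}k_jp_j\le\frac{\eta B}2,$$
which is (c).

Finally, let $R'$ consist of the last $Z$ arrivals, where $Z\sim\mathrm{Bin}(n,1-3\eta)$ is independent of the order. Since $|R|\ge(1-2\eta)n$, inequality (3) with $a=\eta n$ gives $\mathbb E|R'\setminus R|\le3/4$. $\square$

### 3.2. Learning in the Ordered Model

Set
$$J=\lceil\eta^{-1}\ln(2n/\eta)\rceil,\qquad s=\lceil\log_2(n+1)\rceil,\qquad h=sJ(J+1),$$
$$\lambda=2\eta/h,\qquad k=\lceil4\eta^{-2}\ln(nh/\eta)\rceil,\qquad\delta=\eta/(whk).$$
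For $1\le\ell\le J$ let $u_\ell=(1-\eta)^\ell$ and $b_\ell=\lceil k/(\lambda u_\ell)\rceil$.

Draw $n$ independent uniform points of $[0,1]$, sort them, and assign them to the arrivals in order. The agents then have independent uniform arrival times (cf. [Kleinberg 2005]). The prefix consists of the arrivals in $[0,2\eta]$. Divide this interval into $h$ windows of length $\lambda$, and reserve $s$ windows for each pair $(j,\ell)$.

> **Learning Ordered Distributions**
>
> TEST$(a)$, in a window reserved for $(j,\ell)$: offer $p_j$ to the agents in chain positions $a,\dots,a+b_\ell-1$ who arrive in the window. Stop and pass as soon as $k$ accept. Otherwise fail.
>
> 1. For each $(j,\ell)$, run a binary search in all chains simultaneously, with one test per chain per window. Treat position $0$ as passed and the position after the end as failed.
> 2. Each search ends with a passed position $a$ and a failed position $a+1$. *Certify* positions $1,\dots,a$ for $(j,\ell)$.
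> 3. Output $q_{ij}=(1-\eta)^2\max\{u_\ell: i\text{ is certified for }(j,\ell)\}$, where an empty maximum is $0$.

LEMMA 3.3. *This procedure is sound with $D=4wJ(J+1)k/\lambda+1$.*

PROOF. It spends at most $whk\,p_0=\eta B$. The set $R$ is distributed as $\mathcal N(1-2\eta)$, so we may take $R'\subseteq R$. Condition (c) holds because $(1-\eta)^J\le\eta/(2n)$.

Fix a window and a starting agent. The number of agents in the tested block who arrive in the window and have cost at most $p_j$ is a sum of independent indicators. Its mean is $\mu=\lambda\sum_iF_i(p_j)$, where $i$ ranges over the block. The test passes exactly when this number is at least $k$. There are $nh$ possible tests. By (4) and a union bound, with probability at least $1-\eta$ every pass implies $\mu\ge(1-\eta)k$ and every failure implies $\mu\le(1+\eta)k$. Assume this event.

We have $k/u_\ell\le\lambda b_\ell\le k/((1-\eta)u_\ell)$. By the ordering, a pass at $a$ implies $F_i(p_j)\ge(1-\eta)^2u_\ell$ at all positions $i\le a$. This proves (a). A failure at $a+1$ implies $F_i(p_j)\le(1+\eta)u_\ell$ at all positions $i>a+b_\ell$. Hence at most $wb_\ell$ agents with $F_i(p_j)>(1+\eta)u_\ell$ are uncertified for $(j,\ell)$.

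For (b), pairs $(i,j)$ with $F_i(p_j)\le(1+\eta)u_J\le1/n$ contribute at most $1$ to $\sum_id_i$. For any other pair, take the least $\ell\ge1$ with $F_i(p_j)>(1+\eta)u_\ell$. Then $F_i(p_j)\le(1+\eta)u_\ell/(1-\eta)$. If $i$ is certified for $(j,\ell)$, then
$$q_{ij}\ge\frac{(1-\eta)^3}{1+\eta}F_i(p_j)\ge(1-4\eta)F_i(p_j),$$
and the pair contributes nothing. Otherwise it contributes at most $2u_\ell$. Each $(j,\ell)$ thus accounts for at most $2u_\ell\,wb_\ell\le4wk/\lambda$. $\square$

### 3.3. Simulating a Bidding Mechanism

LEMMA 3.4. *Condition on a history of the learning step whose output satisfies (a). Then $\mathbb Ef(S)\ge W_0$.*

PROOF. The mechanism offers $p_j$ only when $g_{ij}>0$, and the offer is accepted with probability $F_i(p_j)\ge q_{ij}$. By the recurrence, $W$ evaluated at the current state is a submartingale. It starts at $W_0$ and ends at $f(X)\le f(S)$. $\square$

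The next lemma is the core of the proof.

LEMMA 3.5. *Fix $R$ and an accurate output. Let $T$ be the output of a bidding mechanism in a fresh run on all of $\mathcal N$. Then*
$$W_0\ge\mathbb Ef\big((T\cap R)(\beta)\big)-\eta\,\mathbb Ef(T)-(D+1/\delta+2)\Delta .$$

PROOF. It suffices to exhibit a policy for the model market with this value. The policy only witnesses a lower bound on $W_0$, so it may use the true distributions. We first describe it without regard to the budget.

*The imaginary run.* The policy inserts the agents of $\mathcal N\setminus R$ at random positions of the arrival sequence, which yields a uniform order of $\mathcal N$. It runs the bidding mechanism on this order. Each agent will receive an imaginary cost with law $F_i$ and, independently, a *mark* with probability $\beta$.

Obtain $T'$ from $T$ by two deletions. Delete every hire whose threshold exceeds $p_0$. Among the hires with threshold at most $p_J$, delete all but the first $\lfloor\eta B/p_J\rfloor$. Call an arriving agent *eligible* if she lies in $R$ and would belong to $T'$ if hired. By the threshold property, eligibility is known before her cost is drawn. For ineligible agents the policy draws the cost and mark directly and makes no offer.

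*The coupling.* Let $i$ be eligible with threshold $\pi$, and let $p_j$ be the smallest of $p_0,\dots,p_J$ that is at least $\pi$. Let $x$ be the conditional probability that the bidding mechanism hires her, so that $x\le F_i(p_j)$. The event $E_i$ that she is hired and marked should have probability $\beta x$.

The policy offers $p_j$ with a probability chosen so that an offer is made and accepted with probability $a=\min\{\beta x,q_{ij}\}$. If this happens, it declares $E_i$. Otherwise it declares $E_i$ with probability $(\beta x-a)/(1-a)$, and in that case we call $i$ a *phantom*. It then draws her imaginary cost and mark conditionally on $E_i$ or on its complement, as declared.

Given the past, the cost and mark have exactly the intended joint law. Hence the imaginary run is distributed as a true run, and the marks are independent of it. The set $H$ of real hires consists of the marked members of $T'\cap R$ other than the phantoms. Agent $i$ is a phantom with probability at most $d_i$, since $\beta\le1-4\eta$. So the expected number of phantoms is at most $D$.

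*The deleted hires.* At most $1/\delta$ hires are paid more than $p_0$. The number with threshold at most $p_J$ is at most the number $Z$ of imaginary costs that are at most $p_J$. By (c), the mean and variance of $Z$ are at most $v=\eta B/(2p_J)$. By (3), $\mathbb E(Z-\lfloor2v\rfloor)^+\le5/4$. Together with (1), this gives
$$\mathbb Ef(H)\ge\mathbb Ef\big((T\cap R)(\beta)\big)-(D+1/\delta+2)\Delta.\tag{7}$$

*The budget.* The rounded prices of the members of $T'$ sum to at most $B/(1-\eta)+\eta B\le(1+3\eta)B$. Condition on the imaginary run but not on the marks. The sum over the marked members has mean at most $(1-3\eta)B$ and variance at most $\delta B^2$. By Chebyshev's inequality it exceeds $(1-2\eta)B$ with probability at most $\delta/\eta^2\le\eta$.

Outside this event every offer fits in the budget $(1-\eta)B$, since no offer exceeds $\eta B$. Let the policy stop at the first offer that it cannot afford. As $f(H)\le f(T)$, stopping loses at most $\eta\,\mathbb Ef(T)$ from (7). $\square$

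PROOF OF THEOREM 3.1. For a fixed set $R$ write $G(R)=\mathbb Ef((T\cap R)(\beta))$, so that $0\le G(R)\le\mathbb Ef(T)$. The learning step is accurate with probability at least $1-\eta$. Lemmas 3.4 and 3.5 therefore give
$$\mathbb Ef(S)\ge\mathbb E\,G(R)-2\eta\,\mathbb Ef(T)-(D+1/\delta+2)\Delta .$$
By (1) and the coupling with $R'$,
$$\mathbb E\,G(R)\ge\mathbb E\,G(R')-\Delta=\mathbb Ef\big(T((1-3\eta)\beta)\big)-\Delta .$$
Since $(1-3\eta)\beta\ge1-\varepsilon$, the theorem holds with $C=D+1/\delta+3$. The stated bounds on $C$ follow from Sections 3.1 and 3.2. $\square$

Combining the theorem with (2) gives the following.

COROLLARY 3.6. *If $f$ is XOS, then $\mathbb Ef(S)\ge(1-2\varepsilon)\,\mathrm{BID}-C\Delta$. If $f$ is MPH-$k$, then $\mathbb Ef(S)\ge(1-(k+1)\varepsilon)\,\mathrm{BID}-C\Delta$.*

In particular, suppose that costs are adversarial and only their ranking is public. Then posted prices obtain nearly the full offline optimum for XOS utilities, provided that it exceeds $\Delta$ by a polylogarithmic factor.

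## 4. COMPETING WITH ALGORITHMS THAT PAY ONLY COSTS

We now free the benchmark from incentive constraints. The mechanism and the constant $C$ are unchanged.

THEOREM 4.1. *Let $f$ be subadditive. For every online algorithm with output $T$,*
$$\mathbb Ef(S)\ge\mathbb Ef\big(T((1-\varepsilon)(1-1/e))\big)-\varepsilon\,\mathrm{ON}-C\Delta .$$

PROOF. Fix $R$ and an accurate output, and let $\gamma=(1-1/e)\beta$. We show that
$$W_0\ge\mathbb Ef\big((T\cap R)(\gamma)\big)-\eta\,\mathrm{ON}-(D+1/\delta)\Delta.\tag{8}$$
The theorem follows from (8) exactly as Theorem 3.1 follows from Lemma 3.5, using $\mathbb Ef(T)\le\mathrm{ON}$.

*The coupling.* Run the algorithm on imaginary costs as before, now with marking probability $\gamma$. Let $T'$ be the set of hires of cost at most $p_0$, so that $|T\setminus T'|\le1/\delta$. When $i\in R$ arrives, put $Y_i=c_i\mathbf 1[i\in T']$. Conditionally on the past, let $x=\Pr[i\in T']$ and $y=\mathbb EY_i$. Let $Q(u)=\min\{p:F_i(p)\ge u\}$. Among events of probability $x$, the lowest quantiles have the least expected cost, so
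$$y\ge\int_0^xQ(u)\,du .$$

If $x=0$, make no offer. Otherwise draw $z\in[1/e,1]$ with density $1/z$ and put $u=xz$. This is a quantile analogue of the logarithmic allocation rule of [Anari et al. 2014]. Since $u\le x\le F_i(p_0)$, there is a smallest price $p_j$ among $p_0,\dots,p_J$ with $p_j\ge Q(u)$. It satisfies $u\le F_i(p_j)$.

Use the device of Lemma 3.5, with the offer $p_j$, to declare an event $E_i$ with probability $\beta u$. A phantom again has probability at most $d_i$. Since $\mathbb Ez=1-1/e$, the overall probability of $E_i$ is $\gamma x$. We may therefore identify $E_i$ with the event that $i$ is a marked member of $T'$, and draw her cost and mark accordingly. If the budget is ignored, the set $H$ of real hires satisfies
$$\mathbb Ef(H)\ge\mathbb Ef\big((T\cap R)(\gamma)\big)-(D+1/\delta)\Delta .$$

*The budget.* Let $P_i=p_j\mathbf 1[E_i]$, with $P_i=0$ if $x=0$. The choice of density gives
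$$\mathbb E[uQ(u)]=\int_{x/e}^xQ(u)\,du\le y.$$
Either $j=J$ or $p_j\le Q(u)/(1-\eta)$. Since $\beta/(1-\eta)\le1-5\eta$, it follows that
$$\mathbb E[P_i\mid\text{past}]\le(1-5\eta)y+p_JF_i(p_J).$$

Put $X_i=P_i-(1-5\eta)Y_i$. By (c), the conditional means of the $X_i$ sum to at most $\eta B/2$. We have $\sum_iY_i\le B$, and hence $\mathbb E\sum_iP_i\le B$. As $P_i,Y_i\in[0,\delta B]$, we obtain $\sum_i\mathbb EX_i^2\le2\delta B^2$.

If $\sum_iP_i>(1-2\eta)B$, then $\sum_iX_i>3\eta B$. By Chebyshev's inequality for the martingale of centered $X_i$, this has probability at most $2\delta/(2.5\eta)^2\le\eta$.

Let the policy stop just after the running sum of the $P_i$ first exceeds $(1-2\eta)B$. It then respects the budget $(1-\eta)B$. Condition on the history up to such a stop. The rest of the imaginary run is an online algorithm on the remaining agents, in uniform order, with fresh costs and budget at most $B$. The set it hires has expected utility at most ON, because an algorithm on $\mathcal N$ can imitate it by ignoring all other agents. By subadditivity, stopping loses at most $\eta\,\mathrm{ON}$. This proves (8). $\square$

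Now apply (2), noting that $(4/5)(1-1/e)>1/2$.

COROLLARY 4.2. *If $f$ is XOS, then $\mathbb Ef(S)\ge(1-1/e-2\varepsilon)\,\mathrm{ON}-C\Delta$. If $f$ is subadditive and $\varepsilon\le1/5$, then $\mathbb Ef(S)\ge(1/2-\varepsilon)\,\mathrm{ON}-C\Delta$.*

COROLLARY 4.3. *In the i.i.d. model with $F(B)=1$, for every subadditive $f$ there is a posted price mechanism, independent of $F$, with expected utility at least $c\cdot\mathrm{ON}$. Here $c>0$ is an absolute constant.*

PROOF. Take $\varepsilon=1/5$, so that $C$ is an absolute constant. With probability $1/(1+C)$ run our mechanism. Otherwise offer $B$ to an agent of singleton value $\Delta$. The expected utility is at least $0.3\,\mathrm{ON}/(1+C)$. $\square$

The factor $1-1/e$ is optimal by an example of [Anari et al. 2014], which we recall. Take $f(S)=|S|$ and $F(p)=1/(e(1-p))$ on $[0,1-1/e]$. Let $B=(1-2/e)n$, the expected total cost, so that $\mathrm{ON}=(1-o(1))n$. Every price satisfies $F(p)(1-p)\le1/e$. Hence a posted price mechanism hires at most $B+n/e=(1-1/e)n$ agents in expectation.

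## 5. MARKETS IN WHICH BIDDING IS STRONGER

We now show that the factor $1/2$ is optimal in arbitrarily large markets. In the construction, half of the value requires spending almost the whole budget on the right group of agents. Bids identify this group for free. Identifying it with posted prices costs a vanishing fraction of the budget, but more than the buyer can spare.

THEOREM 5.1. *For every $\varepsilon>0$ and integer $L\ge1$ there are a subadditive $f$ with $\Delta=1$, a budget, and a finite family of i.i.d. cost distributions such that:*

1. *a single bidding mechanism has expected utility at least $(2-\varepsilon)L$ for every distribution in the family;*
2. *every posted price mechanism has expected utility at most $(1+\varepsilon)L$ for some distribution in the family.*

*There is also a nondecreasing utility with $\Delta=1$ for which the two bounds are $(1-\varepsilon)L$ and $\varepsilon L$.*

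PROOF. Fix an integer $r\ge\max\{2,2/\varepsilon\}$. Asymptotic notation refers to $B\to\infty$ through multiples of $r!$, with $r$ and $L$ fixed. Let $\theta=B^{-2/5}$ and $\phi_\ell=\ell/(r+1)$.

Let $F^0$ be uniform on $\{1,\dots,r+1\}$. For $1\le k\le r$, obtain $F^k$ from $F^0$ by moving mass $\theta$ from $k+1$ to $k$. Thus $F^k(k)=\phi_k+\theta$, and $F^k$ agrees with $F^0$ at all other integers. The family is $F^1,\dots,F^r$.

The agents form disjoint groups $G_1,\dots,G_r$ of sizes
$$n_\ell=\left\lceil\frac{B}{\ell(\phi_\ell+\theta/2)}\right\rceil,$$
together with $B^2$ further agents. Define
$$g(S)=\max_\ell\,\min\big\{L,\ (|S\cap G_\ell|-B/\ell+L)^+\big\},\qquad f(S)=\min\{|S|,L\}+g(S).$$

For $B\ge2rL$, adding an agent to $S$ can increase $g$ only if $|S|\ge L$. So both $f$ and $g$ have $\Delta=1$. To check that $f$ is subadditive, suppose first that $|S|,|T|\ge L$. Then $f(S)+f(T)\ge2L\ge f(S\cup T)$. If instead $|T|<L$, then $f(S\cup T)\le f(S)+|T|\le f(S)+f(T)$.

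*Bidding.* Reject the first $B$ agents and let $\hat k$ be their most frequent bid. If $\hat k\in\{1,\dots,r\}$, offer $\hat k$ to the remaining members of $G_{\hat k}$ while the budget lasts. This mechanism is truthful.

Under $F^k$ we have $\hat k=k$ with probability $1-o(1)$, because $\theta\sqrt B\to\infty$. The first $B$ arrivals include $O(1)$ members of $G_k$ in expectation. The number of members of $G_k$ with cost at most $k$ has mean $B/k+\Omega(B^{3/5})$ and standard deviation $O(\sqrt B)$. So with probability $1-o(1)$ the mechanism hires $B/k$ members of $G_k$, which gives $g=L$ and $f=2L$.

*Posted prices can succeed only in the right group.* Fix a posted price mechanism, and say that it *wins* group $\ell$ if it hires more than $B/\ell-L$ members of $G_\ell$. Then $g>0$ only if it wins some group.

For $i\in G_\ell$, let $\xi_i=2\ell-\min\{p,r+1\}$ if $i$ is hired at price $p$, and let $\xi_i=0$ otherwise. Under $F^k$,
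$$\mathbb E[\xi_i\mid\text{past}]\le\max_{j\in\{0,\dots,r+1\}}F^k(j)(2\ell-j).$$
We have $F^0(j)(2\ell-j)=\ell\phi_\ell-(\ell-j)^2/(r+1)$. Passing to $F^k$ changes only the term $j=k$, and by $O(\theta)$. For large $B$ the maximum is therefore $\ell\phi_\ell$ if $\ell\ne k$, and $k(\phi_k+\theta)$ if $\ell=k$.

The $\xi_i$ are bounded and each group has $O(B)$ members. By Chebyshev's inequality for martingales, with probability $1-o(1)$,
$$\sum_{i\in G_\ell}\xi_i\le B-\Omega(B^{3/5})\ \text{ for all }\ell\ne k,\qquad\sum_{i\in G_k}\xi_i\le B+O(B^{3/5}).\tag{9}$$
On the other hand, if the mechanism wins group $\ell$ and spends $z$ outside that group, then
$$\sum_{i\in G_\ell}\xi_i\ge2\ell(B/\ell-L)-(B-z)=B-2\ell L+z .$$
Under (9) it can therefore win only group $k$, and only if $z=O(B^{3/5})$. Every hire costs at least $1$. Hence winning requires that more than half of its first $M=\lceil B^{7/10}\rceil$ hires lie in $G_k$.

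*The right group cannot be found in time.* Offers below $1$ are always rejected. Call the other offers *serious*. Each serious offer is accepted with probability at least $1/(r+1)$. So the probability that $M'=2(r+1)M$ serious offers are made and fewer than $M$ of them are accepted is $o(1)$.

Let $A_k$ be the event that $M$ hires occur within the first $M'$ serious offers, and that more than half of the first $M$ hires lie in $G_k$. We have shown that $\Pr_{F^k}[g>0]\le\Pr_{F^k}[A_k]+o(1)$.

The event $A_k$ is determined by the order, the coins and the responses to the first $M'$ serious offers. Given the past, each response either has the same law under $F^0$ and $F^k$, or has acceptance probabilities $\phi_k$ and $\phi_k+\theta$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is $O(M'\theta^2)=O(B^{-1/10})$. Pinsker's inequality gives $\Pr_{F^k}[A_k]\le\Pr_{F^0}[A_k]+o(1)$.

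The events $A_1,\dots,A_r$ are disjoint, so some $k$ has $\Pr_{F^k}[g>0]\le1/r+o(1)$. All error terms are uniform over mechanisms. For large $B$ we conclude that $\mathbb Eg\le\varepsilon L$ and $\mathbb Ef\le(1+\varepsilon)L$. The function $g$ proves the last claim of the theorem. $\square$

Finally, we show that the market size must grow linearly with the width. The utility below is familiar from secretary lower bounds [Babaioff et al. 2007; Charalampopoulos et al. 2026].

PROPOSITION 5.2. *In the ordered model, any posted price guarantee of the form $\mathbb Ef(S)\ge\frac12\mathrm{BID}-C\Delta$ for all XOS utilities requires $C=\Omega(w)$.*

PROOF. Take $w=100K$ groups of $K$ agents, each forming a chain. Let $B=K$ and $f(S)=\max_\ell|S\cap G_\ell|$. In one uniformly random *special* group all costs are $1$. Every other cost is $1$ with probability $1/10$ and $B$ otherwise. Then $\Delta=1$ and $\mathrm{BID}=K$.

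Consider first the market with no special group. Each offer of at least $1$ is accepted with probability at least $1/10$, and at most $K$ offers are accepted. So the expected number of such offers is at most $10K$. The run in the actual market can be coupled to agree with this run until such an offer reaches the special group. This happens with probability at most $10K/w=1/10$.

If it does not happen, no member of the special group is hired. By (4), with probability $1-o(1)$ no other group has more than $K/5$ agents of cost $1$. The expected utility is therefore at most $(3/10+o(1))K$ for some choice of the special group. This forces $C\ge(1/5-o(1))K$. $\square$

## 6. DISCUSSION AND OPEN QUESTIONS

In large markets with i.i.d. or ordered costs, the advantage of bidding is bounded by the sensitivity of the utility to losing a few random hires. The advantage vanishes for XOS utilities and for complements of bounded size. It is exactly a factor of two for subadditive utilities, and it is unbounded in general.

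Our planning step takes exponential time. Some computational cost is unavoidable: with equal deterministic costs the benchmark includes maximum coverage, which is NP-hard to approximate beyond $1-1/e$ [Feige 1998]. It would be interesting to find the best fraction of BID attainable in polynomial time, for example with demand queries. We have also not optimized the dependence of $C$ on $\varepsilon$.

The main question we leave open is whether the logarithmic factors for ordered agents can be removed. In particular, we do not know whether the ranking of the costs suffices for a constant-competitive posted price mechanism for subadditive utilities in markets of every size.

## References

- ANARI, N., GOEL, G., AND NIKZAD, A. 2014. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. In *FOCS*.
- BABAIOFF, M., IMMORLICA, N., AND KLEINBERG, R. 2007. Matroids, secretary problems, and online mechanisms. In *SODA*.
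- BADANIDIYURU, A., KLEINBERG, R., AND SINGER, Y. 2012. Learning on a budget: Posted price mechanisms for online procurement. In *EC*.
- BADANIDIYURU, A., KLEINBERG, R., AND SLIVKINS, A. 2013. Bandits with knapsacks. In *FOCS*.
- BALKANSKI, E. AND HARTLINE, J. D. 2016. Bayesian budget feasibility with posted pricing. In *WWW*.
- CHARALAMPOPOULOS, A., FOTAKIS, D., PATSILINAKOS, P., AND TOLIAS, T. 2025. A competitive posted-price mechanism for online budget-feasible auctions. In *EC*.
- CHARALAMPOPOULOS, A., FOTAKIS, D., AND TOLIAS, T. 2026. Repeated descent: A framework for online budget-feasible auctions. *arXiv:2606.01142*.
- FEIGE, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 4.
- FEIGE, U. 2009. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing* 39, 1.
- FEIGE, U., FELDMAN, M., IMMORLICA, N., IZSAK, R., LUCIER, B., AND SYRGKANIS, V. 2015. A unifying hierarchy of valuations with complements and substitutes. In *AAAI*.
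- GUO, C., HUANG, Z., TANG, Z. G., AND ZHANG, X. 2021. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *COLT*.
- GUO, C., HUANG, Z., AND ZHANG, X. 2019. Settling the sample complexity of single-parameter revenue maximization. In *STOC*.
- KLEINBERG, R. 2005. A multiple-choice secretary algorithm with applications to online auctions. In *SODA*.
- LEONARDI, S. AND ROUGHGARDEN, T. 2012. Prior-free auctions with ordered bidders. In *STOC*.
- PAPADIMITRIOU, C., POLLNER, T., SABERI, A., AND WAJC, D. 2021. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *EC*.
- SINGER, Y. 2010. Budget feasible mechanisms. In *FOCS*.
- SINGLA, A. AND KRAUSE, A. 2013. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*.
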